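# ASYMPTOTICALLY EXACT MINIMAX FITTING OF DISCONTINUOUS REGRESSION SURFACES ON A REGULAR GRID

Claude

*Autonomous unpublished manuscript*

A surface made of finitely many pieces with bounded second derivatives is observed with i.i.d. noise on an $n\times n$ grid. The risk is the mean squared error averaged over all design points. For normal errors of unknown variance, we construct one procedure whose maximum risk is $1+o(1)$ times the minimax risk in two settings: surfaces that jump along a Lipschitz graph, and partitions of the grid into boundedly many connected regions of bounded perimeter. The procedure is also locally asymptotically minimax near any surface whose regions are separated by finitely many nonoverlapping arcs of finite length. There the constant is explicit. It is the integral, along the arcs, of a two-point minimax risk times a weight that vanishes where the tangent has irrational slope. A second procedure attains the corresponding local constant for errors with an unknown density, given upper bounds on the surface and the error variance. Both procedures have pointwise mean squared error $O(n^{-4/3})$ outside a band of width $O(n^{-1/3})$ around the jumps.

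*Key words and phrases.* Discontinuous regression surfaces, empirical Bayes, exact minimax constant, jump location curves, regular grid, singular points.

## 1. Introduction

This paper studies how accurately a discontinuous regression surface can be fitted from gridded data, including the constant factor in the risk. The standard example is a digital image, whose intensity is smooth except along the outlines of objects. These outlines are called jump location curves (JLCs). Few design points lie near them, but in the worst case those points account for nearly all of the error.

Qiu (1998) detected jump points, approximated the JLC by a local line and smoothed on one side of that line. For an $n\times n$ grid, his Theorem 5.1 gives mean squared error $O(n^{-4/3})$ at a fixed distance from the JLCs and, with another window width, $O(n^{-1})$ near them. It requires tangents to the JLCs and an error moment of order above four. It leaves out the border and the neighborhoods of singular points, such as crossings, acute angles and points where the jump vanishes. Later local methods include those of Polzehl and Spokoiny (2003) and Gijbels, Lambert and Qiu (2006).

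An arbitrarily small displacement of a JLC can put a design point on its other side. Pointwise consistency therefore cannot be uniform up to the curves, and it is natural to average the mean squared error over the grid. For Lipschitz curves the minimax order of this average is $n^{-1}$ [Tsybakov (1989); Korostelev and Tsybakov (1993); Arias-Castro, Salmon and Willett (2012)]. Smooth curves allow faster rates in the white noise model and under random designs [Donoho (1999); Imaizumi and Fukumizu (2022); Kim and Ohn (2026)]. On a grid, Hall and Raimondo (1997, 1998) showed that the accuracy of boundary approximation depends on number-theoretic properties of the slope. These results concern orders of magnitude. We know of no analogue for this problem of the exact constant that Pinsker (1980) found for smooth functions.

We obtain three results of that kind. None of them excludes the border or the singular points.

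First, for normal errors, a single procedure is asymptotically minimax with ratio one over every Lipschitz boundary fragment class, and over every class of partitions into connected regions with a given bound on their number and perimeter (Theorem 4.1).

Second, let the JLCs be finitely many nonoverlapping arcs of finite length, and allow perturbations that move the arcs little and their tangents little on average. Then $n$ times the local minimax risk tends to
$$\mathcal E(f)=\int_{\rm JLCs} r(\text{jump size})\;T,$$
and the same procedure attains this value (Theorem 5.1). Here $r$ is the minimax risk for a normal mean with two possible values. The weight $T$ equals $(p^2+q^2)^{-1/2}$ where the tangent has rational slope $p/q$ in lowest terms, and is zero elsewhere. Thus the order $n^{-1}$ improves to $o(n^{-1})$, in the local minimax sense, exactly when $\mathcal E(f)=0$.

Third, another procedure extends the second result to errors with an unknown density and finite variance, provided that bounds on the surface and the variance are known (Theorem 6.1).

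The main idea is to reshuffle the blocks along the JLCs of the true surface. This gives a prior that stays inside the class and whose Bayes rule can be learned from the data. Competing with the Bayes rule of an empirical distribution is due to Robbins (1951). It was developed for denoising, using unbiased loss estimates, by Weissman et al. (2005); see also Sivaramakrishnan and Weissman (2008). Here the regret must be small compared with $n$, rather than with the sample size $n^2$. We also use Gaussian sample splitting [Nemirovski (2000)], penalized dyadic partitions [Donoho (1997)], averaging over shifts [Coifman and Donoho (1995)] and a cosine loss related to that of Andrews (1974).

Section 2 describes the model and Section 3 the procedure. Sections 4–6 contain the three results, and Section 7 discusses their limits. Proofs are in the Appendix.

## 2. The model and the risk

Call the points of $G=\{1,\dots,n\}^2$ pixels. We observe
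$$z_x=\theta_x+\varepsilon_x,\qquad \theta_x=f(x/n)=g_{\lambda(x)}(x/n),\qquad x\in G. \tag{2.1}$$
The labeling $\lambda:G\to\{1,\dots,s\}$ is unknown. The pieces $g_i$ belong to $\mathcal G(M)$, the set of functions on $[0,1]^2$ with $|g|\le M$, $|\nabla g|\le M$ and $M$-Lipschitz gradient, where $M>0$. Until Section 6, the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ fixed and unknown.

The risk is $R(\hat f,f)=n^{-2}E\|\hat\theta-\theta\|^2$, where $\hat\theta_x=\hat f(x/n)$ and $\|\cdot\|$ is the Euclidean norm. The minimax risk over a class $\mathcal F$ is $R_n^*(\mathcal F)$. Its infimum includes estimators that know the error distribution.

Let $k^*$ be the power of two in $(n^{2/3}/2,n^{2/3}]$. Fix a *shift* $u\in\{0,\dots,k^*-1\}^2$. For $k=1,2,4,\dots,k^*$, the sets $u+ka+\{0,\dots,k-1\}^2$, $a\in\mathbb Z^2$, are *$k$-squares*. Their nonempty intersections with $G$ are *$k$-blocks*, and $k^*$-blocks are *windows*. The *shape* of a block is the subset of $\{0,\dots,k-1\}^2$ that it occupies in its square. A block is *mixed* if $\lambda$ is not constant on it. We use the condition
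$$\text{for every }u\text{ and }k,\text{ at most }An/k\text{ of the }k\text{-blocks are mixed.} \tag{2.2}$$
It holds whenever the labels change only across boundedly many curves of bounded length. Call two horizontally or vertically adjacent pixels *discordant* if their labels differ. Taking $k=2$ in (2.2) shows that there are $O(n)$ discordant pairs.

## 3. Fitting the surface

Average $(z_x-z_{x'})^2/2$ over the disjoint pairs $x=(2i-1,j)$, $x'=(2i,j)$. Let $\hat\sigma$ be the square root of this average, rounded up to a positive multiple of $1/n$. Choose any sequence $K_n\to\infty$ with $K_n\le k^*$. The following three stages are carried out for each shift.

*First stage.* Suppose that $y\sim N(\theta,vI)$, that $0<a<1$ and that $\xi$ is an independent standard normal array. Then
$$y+\sqrt{va/(1-a)}\,\xi\quad\text{and}\quad y-\sqrt{v(1-a)/a}\,\xi$$
are independent, with variances $v/(1-a)$ and $v/a$. Using $v=\hat\sigma^2$ and $a=n^{-1/10}$, split $z$ into $(z',z^{(3)})$. For each power of two $K\in[2,K_n]$, split $z'$ into $(z^{(1)},z^{(2)})$ with
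$$a=\alpha:=K^{-1/4}/2 .$$
Write $\sigma_i^2$ for the nominal variance of $z^{(i)}$.

*Second stage.* Fix $K$ and put $D=\lceil\exp(K^3)\rceil$. A *pattern* is an array on a subrectangle of $\{0,\dots,K-1\}^2$ with entries in $K^{-3}\mathbb Z\cap[-K,K]$. A *template* is a list of $D$ patterns of one shape, with repetitions allowed. A *dictionary* is a list of $D$ templates.

A *model* $m$ for a window $Q$ consists of a dictionary, a quadtree partition of $Q$ into blocks, and one of the following fits on each leaf.

1. On a $k$-block, a plane $(a_0+a_1y_1/k+a_2y_2/k)/k$. Here $y$ is the position within the $k$-square, and the $a_i$ are integers in $[-n,n]$.
2. On a $K$-block, the posterior mean given $z^{(1)}$ on that block, under the uniform prior on template number $\tau$. The template must have the shape of the block.

Let $h_m$ be the resulting array, and define
$$\kappa(m)=\log(\#\text{dictionaries})+(\#\text{nodes})\log3+\sum_a2\log(3+|a|).$$
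The sum is over all integers $a_i$ and $\tau$ attached to leaves. Since $\sum_{a\in\mathbb Z}(3+|a|)^{-2}<1$, induction on the depth gives $\sum_me^{-\kappa(m)}\le1$. Let $\hat\theta_K$ on $Q$ be an array $h_m$ that minimizes
$$\|z^{(2)}-h_m\|_Q^2+2\sigma_2^2\kappa(m)/\alpha .$$

*Third stage.* In each window the candidates are the arrays $\hat\theta_K$ and the least squares plane fitted to $z'$. Select the candidate $h$ that minimizes $\|z^{(3)}-h\|_Q^2$, after adding $n^{1/5}$ to this criterion for each $\hat\theta_K$.

Finally, average the fits over all shifts and truncate to $[-n,n]$. This defines $\hat f$. It does not use $s$, $M$, $A$ or $\sigma$.

We now describe its benchmark. For given $K$ and $u$, a *typing* assigns a number $\tau(B)\in\{1,\dots,D\}$ to every mixed $K$-block, so that blocks of equal type have equal shape. Its cost is $e_u=\sum_B\log(1+\tau(B))$.

The *reshuffling prior* of a typing is generated as follows. Independently for each mixed $K$-block $B$, choose $B'$ uniformly among the blocks of the same type in the same window, and copy the labels of $B'$ into $B$. All other labels, and the functions $g_i$, are kept. Let $b_u(\sigma)$ be the Bayes risk of this prior for the loss $\|\hat\theta-\theta\|^2$ at noise level $\sigma$.

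**Theorem 3.1.** *Assume (2.1), (2.2) and normal errors. The following statements hold uniformly in $f$, with $C$ depending only on $s,M,A,\sigma$.*

*(i) For large $n$, $E(\hat\theta_x-\theta_x)^2\le Cn^{-4/3}$ at every pixel $x$ such that $\lambda$ is constant on $\{x'\in G:\|x'-x\|_\infty\le k^*\}$.*

*(ii) Fix a power of two $K\ge C$. For $n\ge n_0(K)$ and any typings, one for each shift, with average cost $\bar e$,*
$$nR(\hat f,f)\le(1+C\alpha)\,\frac{\max_ub_u((1+\alpha)\sigma)}{n}+C\alpha+CK^{1/2}\,\frac{\bar e}{n}. \tag{3.1}$$

Appendix A contains the proof. All the typings that we use have $\bar e=O(nK^{-1}\log K)$, so that the last term of (3.1) is $O(\alpha)$.

## 4. Efficiency when the JLCs are rough

We consider two classes, each with pieces ranging over $\mathcal G(M)$.

In $\mathcal P(s,\ell)$, the pixels with any one label form a connected set under horizontal and vertical adjacency, and there are at most $\ell n$ discordant pairs. This is a grid version of the partition model of Qiu (1998), with a bound on the perimeter as its only geometric restriction.

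A *boundary fragment* equals $g_1$ on and below the graph of a function $h:[0,1]\to[1/4,3/4]$, and equals $g_2$ above it. The class $\mathcal L(L)$ consists of the fragments with $L$-Lipschitz $h$.

**Theorem 4.1.** *Let the errors be normal. Let $\mathcal F$ be $\mathcal P(s,\ell)$ with $s\ge2$ and $\ell>0$, or $\mathcal L(L)$ with $L>0$. Then $R_n^*(\mathcal F)\asymp n^{-1}$ and*
$$\lim_{n\to\infty}\frac{\sup_{f\in\mathcal F}R(\hat f,f)}{R_n^*(\mathcal F)}=1 .$$
*Moreover, $nR_n^*(\mathcal L(L))$ converges to a positive finite limit.*

The proof, in Appendix B, shows that both classes are closed under reshuffling for typings of low cost.

## 5. The exact local constant

A *jump surface* equals $g_i\in\mathcal G(M)$ on $\Lambda_i$, where $\Lambda_1,\dots,\Lambda_s$ partition the unit square. It comes with absolutely continuous curves $\gamma_1,\dots,\gamma_J:[0,1]\to[0,1]^2$, and curve $j$ carries two different labels $i_j,i_j'$. We require that the boundary of each $\Lambda_i$, relative to the square, be covered by the curves that carry $i$. Put $\Delta_j=|g_{i_j}-g_{i_j'}|$. Integrals and null sets along curves refer to arc length.

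The surface is *regular* if each $\gamma_j$ is one-to-one with constant speed $\ell_j$, and almost every point of $\gamma_j$ has these two properties:

1. It lies in the open square and on no other curve.
2. Both $\Lambda_{i_j}$ and $\Lambda_{i_j'}$ have positive lower Lebesgue density there.

The second property holds at the nonsingular points of Qiu (1998), where the two regions contain opposite quadrants. Crossings, corners, cusps and vanishing jumps are all permitted.

Let $U_\eta(f)$ be the set of jump surfaces, regular or not, with the same $s$, $J$ and label pairs as $f$, whose pieces $g_i^\circ$ and curves $\gamma_j^\circ$ satisfy
$$\|g_i^\circ-g_i\|_\infty\le\eta,\qquad\|\gamma_j^\circ-\gamma_j\|_\infty\le\eta,\qquad\int_0^1|\dot\gamma_j^\circ-\dot\gamma_j|\,dt\le\eta,$$
and whose labels agree with those of $f$ at all points farther than $\eta$ from the curves of $f$.

For an error distribution $P$, define the two-point minimax risk
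$$r_P(c)=\inf_\delta\max_{\vartheta\in\{0,c\}}E\big(\delta(\vartheta+\varepsilon)-\vartheta\big)^2 .$$
For normal errors we write $r$ or $r_\sigma$. In that case the Bayes rule for equal weights has constant risk, so
$$r(c)=\frac{c^2}{4}\,E\big[1-\tanh(a^2+aZ)\big],\qquad a=\frac c{2\sigma},\quad Z\sim N(0,1).$$

Call $v\in\mathbb Z^2$ primitive if its coordinates are coprime. At a point of a curve, put $T=1/|v|$ if the tangent is parallel to a primitive vector $v$, and $T=0$ otherwise. Define
$$\mathcal E(f)=\sum_{j=1}^J\int_{\gamma_j}r(\Delta_j)\,T . \tag{5.1}$$

**Theorem 5.1.** *Let the errors be normal and let $f$ be regular. Then*
$$\lim_{\eta\to0}\limsup_{n\to\infty}\;n\sup_{f^\circ\in U_\eta(f)}R(\hat f,f^\circ)\le\mathcal E(f), \tag{5.2}$$
$$\liminf_{n\to\infty}\;nR_n^*(U_\eta(f))\ge\mathcal E(f)\qquad\text{for every }\eta>0. \tag{5.3}$$
*In particular, $R(\hat f,f)=o(n^{-1})$ if $T=0$ almost everywhere on the JLCs.*

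**Corollary 5.1.** *Let the errors be normal, $\beta>1$ and $L>0$. Let $\mathcal F$ consist of the boundary fragments for which $h-1/2$ has Hölder norm of order $\beta$ at most $L$. Then*
$$\lim_{n\to\infty}nR_n^*(\mathcal F)=\lim_{n\to\infty}n\sup_{f\in\mathcal F}R(\hat f,f)=\max_{0\le c\le2M}r(c).$$

Appendix C proves both statements. Formula (5.1) has a simple interpretation. A line of direction $v$ can pass through $n/|v|$ design points per unit length. A small perturbation assigns each of them to either side, and only its own observation indicates which. All other points together contribute $o(n^{-1})$ to the risk.

For the circle in the first simulation of Qiu (1998), $\mathcal E(f)=0$. His second example has unit jumps along a segment of slope $1/4$ over an interval of length $1/2$, and along a vertical segment of length $1/2$. There $\mathcal E(f)=5r(1)/8$.

## 6. Errors with an unknown distribution

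Now let the errors be i.i.d. with an unknown distribution $P$, mean zero and variance $\sigma^2$. Suppose that an upper bound for $M$ and $\sigma$ is known. After rescaling we may assume that $M,\sigma\le1/2$. Sample splitting is no longer available, so we estimate the losses of scalar rules directly.

Partition $G$ into rectangular cells with sides between $\lceil\sqrt n\rceil$ and $2\lceil\sqrt n\rceil$. Let $\hat P$ be the empirical distribution of the residuals from the cell means, and put $\hat\varrho=|\int e^{\mathrm iy}d\hat P(y)|$.

Enumerate the pairs $(\delta_i,\psi_i)$ of compactly supported, continuous, piecewise linear functions with rational knots and rational values at the knots, such that $|\delta_i|\le1/2$. Let $I_K$ be the set of $i\le K$ for which both functions have supremum norm and Lipschitz constant at most $K^{1/8}$. Pair $i$ is *accepted* if
$$\int\big[\psi_i(\vartheta+y)-(\delta_i(\vartheta+y)-\vartheta)^2\big]\,d\hat P(y)\ge0\qquad\text{for all }|\vartheta|\le1/2. \tag{6.1}$$

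A model for a window now consists of a power of two $K\in[2,\log n]$ and a quadtree. Each leaf carries a plane as before, or else is a $K$-block cut by the strip between two parallel lines. In a cut leaf, the two sets of pixels beside the strip each carry a plane, and the pixels in the strip share an index $i\in I_K$. Planes must have values in $[-1,1]$ where they are used.

Let $S$ be the set of strip pixels. Write $(\delta_x,\psi_x)$ for the pair used at $x\in S$, and $h_x$ for the value of the plane at $x\notin S$. Define
$$\kappa(m)=K+(\#\text{nodes})\log3+9(\#\text{cut leaves})\log K+\sum_a2\log(3+|a|),$$
where the sum is over the plane coefficients. Half-planes cut at most $K^4$ subsets from a $K$-block. Identifying cuts that give the same sets, we again have $\sum_me^{-\kappa(m)}\le1$. Put
$$p(m)=K^{-1/4}|S|+K^{1/2}\big(\kappa(m)+\log^3n\big).$$
Let $q(m)=0$ if $m$ is a single plane, and $q(m)=n^{1/5}$ otherwise. In each window, among the models whose pairs are all accepted, minimize
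$$-80\sum_{x\notin S}\cos(z_x-h_x)+\sum_{x\in S}\big(\psi_x(z_x)-80\hat\varrho\big)+C_0\,p(m)+q(m). \tag{6.2}$$
Here $C_0$ is an absolute constant specified in Appendix D.

For the selected models, set $h_x=0$ on $S$ and $\hat\mu=n^{-2}\sum_{x\in G}(h_x-z_x)$. In a window where a single plane was selected, fit the least squares plane to $z$. Elsewhere, use $h_x-\hat\mu$ off $S$ and $\delta_x(z_x)$ on $S$. Average over the shifts and truncate to $[-1/2,1/2]$. Call the result $\tilde f$.

**Theorem 6.1.** *Let the errors be i.i.d. with mean zero, and let $M,\sigma\le1/2$. Replace $\hat f$ by $\tilde f$ and $r$ by $r_P$. Then Theorem 3.1(i) holds under (2.1) and (2.2), and (5.2) holds for every regular $f$. If $P$ has a density, then (5.3) and Corollary 5.1 hold as well.*

The proof is in Appendix D.

## 7. Concluding remarks

The procedures are designed to establish the constants, and are not practical as they stand. If $K_n\le(\log\log n)^{1/4}$, there are $n^{o(1)}$ dictionaries, so dynamic programming computes $\hat f$ in polynomially many operations. The convergence that our proof guarantees is then very slow.

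Several questions remain. We have no closed form for the Lipschitz constant in Theorem 4.1, and we have not shown that $nR_n^*(\mathcal P(s,\ell))$ converges. That theorem uses normality in an essential way. Finally, all the results concern the loss at the design points and do not cover the integrated loss.

## APPENDIX

### A. Proof of Theorem 3.1

Put $t_n=\log^3n$. Constants $C$ do not depend on $K$, and $o(\cdot)$ refers to $n\to\infty$ with $K$ fixed.

**Lemma A.1.** *Let $y\sim N(\theta,vI)$, let the arrays $h_m$ be independent of $y$, and let $\sum_me^{-\kappa(m)}\le1$. With probability at least $1-2e^{-t_n}$, for all $m$ and all $a>0$,*
$$\Big|\|y-h_m\|^2-\|y-\theta\|^2-\|h_m-\theta\|^2\Big|\le a\|h_m-\theta\|^2+2v(\kappa(m)+t_n)/a .$$

*Proof.* The left side is $2|\langle y-\theta,h_m-\theta\rangle|$. By the normal tail bound and a union bound, it is at most $2\|h_m-\theta\|\sqrt{2v(\kappa(m)+t_n)}$ for all $m$, with the stated probability. Now use $2bc\le ab^2+c^2/a$. □

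In Steps 1 and 2, we replace $\hat\sigma$ by a constant $\sigma'$ with $|\sigma'-\sigma|\le C(\log n)/n$, and suppose that the errors are $N(0,\sigma'^2)$. The nominal variances are then correct. Since $(1-\alpha)^{-1}<(1+\alpha)^2$, for large $n$ we have
$$\sigma/2\le\sigma_1\le(1+\alpha)\sigma,\qquad\sigma_2^2\le C/\alpha,\qquad\sigma_3^2\le Cn^{1/10}.$$

*Step 1: a good model.* Fix $u$. In every window, split each mixed $k$-block with $k>K$. There are $O(n^{2/3})$ windows and, by (2.2), at most $2An/k$ nodes of each side $k<k^*$.

On an unmixed leaf, use a Taylor plane with rounded coefficients. Then $|a_i|\le Ck$, and the error at each pixel is at most $3/(2k)+C(k/n)^2$. The squared error on the leaf is at most $C(1+k^6/n^4)\le C$. On a mixed leaf $B$, use template number $\tau(B)$. Summing over the windows,
$$\sum_Q\kappa(m)\le C\big(nK^{-1}\log K+e_u\big)+o(n), \tag{A.1}$$
and the planes have total squared error at most $Cn/K+o(n)$.

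We next choose the templates in a window $Q$. For large $n$, there are numbers $\bar g_i\in K^{-3}\mathbb Z$ within $K^{-3}$ of $g_i$ throughout $Q$. Let $\mathcal C$ be the set of blocks of one type in $Q$. Let $\pi$ be the empirical distribution of their patterns $(\bar g_{\lambda(x)})_{x\in B}$. It has at most $s^{K^2}$ atoms. Some template formed from these atoms therefore has a distribution $\pi'$ within $s^{K^2}/D\le K^{-2}$ of $\pi$ in total variation. We use this template and denote its Bayes rule by $\delta$.

For a rule $d$ on a block, write $\rho(d,w)$ for its risk at mean $w$ and noise level $\sigma_1$, and $\rho(d,\pi)$ for its average risk under $\pi$. Suppose that $d$, $w$ and $w'$ have entries bounded by $M+1$, and that $\|w-w'\|_\infty\le K^{-3}$. The losses are at most $CK^2$, they differ by at most $C/K$, and the two normal laws differ by at most $CK^{-2}$ in total variation. Hence $|\rho(d,w)-\rho(d,w')|\le C$.

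Let $\delta_B$ and $b_B$ be the Bayes rule and Bayes risk on $B\in\mathcal C$ under the reshuffling prior, at noise level $\sigma_1$. Then
$$\frac1{|\mathcal C|}\sum_{B'\in\mathcal C}\rho(\delta,\theta_{B'})\le\rho(\delta,\pi')+C\le\rho(\delta_B,\pi')+C\le b_B+2C .$$
The blocks are independent under the prior, so $\sum_Bb_B=b_u(\sigma_1)$. This is at most $b:=b_u((1+\alpha)\sigma)$, because added noise cannot decrease a Bayes risk. The template leaves thus have expected squared error at most $b+Cn/K$. Their losses are independent and bounded by $CK^2$. By Hoeffding's inequality, with probability at least $1-e^{-t_n}$,
$$\sum_Q\|h_m-\theta\|_Q^2\le b+Cn/K+o(n). \tag{A.2}$$

*Step 2: selection.* Apply Lemma A.1 to $z^{(2)}$ with $a=\alpha$. The definition of $\hat\theta_K$ gives
$$\|\hat\theta_K-\theta\|_Q^2\le(1+4\alpha)\|h_m-\theta\|_Q^2+CK^{1/2}(\kappa(m)+t_n).$$
Apply it next to $z^{(3)}$, with $\kappa=\log n$ for each candidate. The fit $\hat\theta^u$ selected in the third stage satisfies
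$$\|\hat\theta^u-\theta\|_Q^2\le(1+4\alpha)\|\hat\theta_K-\theta\|_Q^2+Cn^{1/5}.$$
Sum over the $O(n^{2/3})$ windows, and use (A.1) and (A.2). For large $n$,
$$\|\hat\theta^u-\theta\|^2\le(1+C\alpha)b+C\alpha n+CK^{1/2}e_u. \tag{A.3}$$

In an unmixed window, the least squares plane has squared error at most $Ct_n$, except with probability $e^{-t_n}$. By Lemma A.1 with $a=1$, its criterion is at most $\|z^{(3)}-\theta\|_Q^2+Cn^{1/10}t_n$. Every other candidate has criterion at least $\|z^{(3)}-\theta\|_Q^2+n^{1/5}-Cn^{1/10}t_n$. So the plane is selected.

Call an outcome *good* if, for every shift, (A.3) holds and the plane is selected in every unmixed window. The other outcomes have probability at most $n^Ce^{-t_n}$.

*Step 3: unknown variance.* Return to the true level $\sigma$. The differences that define $\hat\sigma$ are independent and normal. Their squared means sum to $O(n)$, since there are $O(n)$ discordant pairs. Normal and chi-squared tail bounds give $|\hat\sigma-\sigma|\le C(\log n)/n$, except with probability $4\exp(-\log^2n)$. On this event, $\hat\sigma$ takes one of $O(\log n)$ values $\sigma'$.

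For each such value, the laws $P_\sigma$ and $P_{\sigma'}$ of the data and the auxiliary noise satisfy
$$E_{\sigma'}\Big(\frac{dP_\sigma}{dP_{\sigma'}}\Big)^2=\big[1-(1-\sigma^2/\sigma'^2)^2\big]^{-n^2/2}\le\exp(C\log^2n).$$
By the Cauchy–Schwarz inequality, the exceptional event of Step 2 has $P_\sigma$-probability at most $e^{-t_n/3}$. The actual procedure therefore has a good outcome, with $\hat\sigma\le2\sigma$, except with probability $n^{-10}$. Truncation makes the contribution of the remaining outcomes negligible. Averaging (A.3) over $u$ and using convexity proves (ii).

*Step 4: the pointwise bound.* Let $x$ be as in (i). Its window is unmixed for every shift. Suppose that this window is an $a\times b$ rectangle, and let $\Pi$ be the projection onto the affine functions on it. The orthogonal basis formed by the constant and the centered coordinates gives $\Pi_{xx}\le7/(ab)$. On a good outcome,
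$$|\hat\theta^u_x-\theta_x|\le|(\Pi\theta-\theta)_x|+|(\Pi\varepsilon)_x|+2\sigma|(\Pi\xi)_x|,$$
where $\xi$ is the noise used in the first split. The first term is at most $1+\sqrt7$ times the largest Taylor remainder. The right side thus has $L^2$ norm at most $C(n^{-2/3}+(ab)^{-1/2})$.

If $x$ is in column $j$ of its $k^*$-square, then $a\ge\min(j,k^*+1-j)$, and similarly for $b$. The average of $(ab)^{-1/2}$ over the shifts is therefore at most $C/k^*$. Minkowski's inequality gives (i). □

### B. Proof of Theorem 4.1

*Condition (2.2).* In $\mathcal L(L)$, each column of $k$-squares contains $O(1)$ mixed blocks.

In $\mathcal P(s,\ell)$, consider a $k$-square containing two labels, and the concentric square of side $3k$. For at most $9s$ of the $k$-squares, the larger square contains all the pixels of one of these labels. Otherwise, connectedness forces both labels to occur on each of the $k$ rings between the two squares. Each ring meets $G$ in a connected set when $n$ is large, so it contains a discordant pair. Each pair lies in at most nine of the larger squares. Hence there are at most $9s+9\ell n/k$ mixed blocks.

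*The order of the risk.* Take a fixed $K$ in (3.1) and use the shape as the type. Since $b_u\le CK^2\cdot An/K$, we get $R_n^*=O(1/n)$.

For the lower bounds, take constant pieces that differ by $M$. In $\mathcal L(L)$, the labels on the middle row can be chosen freely. In $\mathcal P(s,\ell)$, put $m=\lfloor\min(\ell,1)n/10\rfloor$. Give label 1 to a horizontal bar of $2m$ pixels at the center of $G$, choose freely the label just above every second pixel of the bar, and give label 2 to all other pixels. Independent fair choices give Bayes risks $n\,r(M)$ and $m\,r(M)$, respectively. Thus $R_n^*\asymp1/n$.

*Typings.* The *frame* of a $K$-block $B$ consists of its pixels in the first or last row or column of its square. Let $d_B$ be the number of discordant pairs within the frame. A given pair lies within a frame for at most a fraction $2/K$ of the shifts. Hence $\sum_Bd_B$ has average at most $Cn/K$.

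The frame consists of at most $d_B+4$ runs of constant label. We shall describe each mixed block by its shape, its frame labels and some further data, so that there are at most $K^{C(d+1)}$ descriptions with $d_B\le d$. Number the descriptions in increasing order of $d_B$. Since $d_B\le4K$, this gives a typing for large $K$, with $\bar e\le CnK^{-1}\log K$.

For $\mathcal P(s,\ell)$, the further data are:

1. the number of discordant pairs in $B$;
2. which runs of the frame are joined by paths of constant label in $B$;
3. the set of labels that occur in $B$ and nowhere else.

Reshuffling preserves the frames and item 1, so it preserves the number of discordant pairs. A block for which item 3 is nonempty is alone in its type and is unchanged. In every other mixed block, each pixel is joined to the frame by a path of its own label, and this remains true after copying. By item 2, any passage of a path from frame to frame through a block can be rerouted after copying. Every label set therefore remains connected.

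For $\mathcal L(L)$, a labeling is given by the heights $H_i=\lfloor nh(i/n)\rfloor$. An integer sequence arises in this way if and only if
$$\lfloor n/4\rfloor\le H_i\le3n/4,\qquad|H_i-H_j|<L|i-j|+1\quad\text{for all }i,j. \tag{B.1}$$
Necessity is clear. For sufficiency, take $nh(y/n)=\max\{n/4,\max_j(H_j-L|y-j|)\}$.

Call a column of $B$ active if its labels are not constant. The top and bottom rows of $B$ determine the active columns and the labels of the others. The active columns form at most $d_B+1$ maximal intervals. As further data, record the maximum and minimum of $H_i+ci$ over each interval, for $c\in\{-L,0,L\}$, in coordinates relative to the block. Each recorded number has at most $K^2$ possible values.

A column of $G$ is active in at most one block, so reshuffling produces a new sequence of heights. Within an interval, the second condition in (B.1) is inherited from the copied block. For $i<j$, that condition reads
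$$H_i+Li<H_j+Lj+1,\qquad H_j-Lj<H_i-Li+1 .$$
Between different intervals or unchanged columns, it therefore depends only on extremes that are preserved. The same holds for the range condition. So (B.1) remains true.

*The ratio.* In both cases, the reshuffling prior is supported on $\mathcal F$. It remains so when all pieces are divided by $1+\alpha$. Rescaling the observations gives
$$b_u((1+\alpha)\sigma)\le(1+\alpha)^2n^2R_n^*(\mathcal F).$$
By (3.1), $n\sup_{\mathcal F}R(\hat f,f)\le(1+C\alpha)nR_n^*+C\alpha$ for large $n$. Since $nR_n^*$ is bounded below and $K$ is arbitrary, the ratio tends to one.

*The limit.* Let $c^*=\limsup nR_n^*(\mathcal L(L))$ and $\zeta>0$, and fix a large $K$. By (3.1) and the rescaling above, there are arbitrarily large grid sizes $n_1$ with a reshuffling prior on $\mathcal L(L)$ such that $b_u(\sigma)\ge(c^*-\zeta)n_1$. Let $k_1$ be the corresponding window width.

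The Bayes risk is a sum over blocks, and the two outer columns of windows contribute $o(n_1)$. Some full column of windows therefore contributes at least $(c^*-2\zeta)k_1$. Its $O(k_1/K)$ mixed blocks lie in a set of diameter $o(n_1)$. Replacing $g_1,g_2$ there by constants changes the Bayes risk of each block by $o(1)$, by the total variation argument of Step 1. We obtain a prior on sequences $(H_1,\dots,H_{k_1})$ with Bayes risk at least $(c^*-3\zeta)k_1$. Its end heights are nonrandom, because the end columns belong to frames.

Now fix $n_1$ and let $n\to\infty$. Place independent copies of this prior side by side near height $n/2$. Reflect every second copy from left to right, and leave $\lceil1/L\rceil$ columns between copies. Adjacent copies have equal end heights, so their Lipschitz functions can be joined linearly with slope at most $L$. Hence
$$\liminf_{n\to\infty} nR_n^*(\mathcal L(L))\ge(c^*-3\zeta)\,\frac{k_1}{k_1+\lceil1/L\rceil}.$$
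Let $n_1\to\infty$ and $\zeta\to0$. □

### C. Proofs of Theorem 5.1 and Corollary 5.1

Call a mixed $K$-block $B$ *straight* if there are a curve index $j(B)$ and a strip such that $B$ contains only the two labels of that curve, and the labels are constant on each side of the strip. Let $S_B$ be the set of pixels of $B$ in the strip.

**Lemma C.1.** *Let $f$ be regular, $\eta_n\to0$ and $f_n\in U_{\eta_n}(f)$. Fix $K$. For large $n$ and every shift, one can choose a family of straight blocks of $f_n$, with their strips, that omits at most $Cn/K^3$ mixed $K$-blocks. For any fixed continuous functions $\phi_j:[0,1]^2\to[0,1]$, this family satisfies*
$$\sum_B\sum_{x\in S_B}\phi_{j(B)}(x/n)\le n\sum_j\int_{\gamma_j}\phi_j\,T+Cn/K+o(n), \tag{C.1}$$
*uniformly in the shift. The constant $C$ depends only on $f$.*

*Proof.* By Egorov's theorem and inner regularity, there are compact sets $E_j\subset(0,1)$, of measure at least $1-K^{-2}$, with three properties.

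1. The set $\gamma_j(E_j)$ meets no other curve of $f$.
2. The difference quotients of $\gamma_j$ converge to $\dot\gamma_j$ uniformly on $E_j$. In particular, $\dot\gamma_j$ is continuous there.
3. The set $E_j$ is a disjoint union of compact sets $E_{j,v}$ and a compact remainder. Here $v$ runs over the primitive vectors of length at most $2K$, up to sign. The tangent is parallel to $v$ on $E_{j,v}$, and to none of these vectors on the remainder.

Since $\gamma_j$ is one-to-one, property 2 gives $|\gamma_j(t')-\gamma_j(t)|\ge c|t'-t|$ for $t\in E_j$ and all $t'$, with some $c>0$.

Let $\gamma_{nj}$ be the curves of $f_n$. Call $t\in E_j$ *good* if the average of $|\dot\gamma_{nj}-\dot\gamma_j|$ over every interval containing $t$ is at most $\sqrt{\eta_n}$. By the Hardy–Littlewood inequality, the other parameters in $[0,1]$ have measure at most $K^{-2}+o(1)$. For large $n$, they trace a length of at most $CK^{-2}$.

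For good $t$, the increments of $\gamma_{nj}$ and $\gamma_j$ between $t$ and any $t'$ differ by at most $\sqrt{\eta_n}|t'-t|$. Magnify the square by the factor $n$ and put $w=n\gamma_{nj}(t)$. It follows that, within any bounded distance of $w$, only curve $j$ occurs, and only at parameters $t+O(1/n)$. Moreover, uniformly in good $t$ and bounded $y$,
$$n\gamma_{nj}(t+y/n)=w+y\dot\gamma_j(t)+o(1). \tag{C.2}$$

Choose the mixed blocks whose convex hull is within distance $K$ of such a point $w$, and fix one such point for each. The hull of any other mixed block meets a curve. That curve has an arc of length at least $K$ within distance $K$ of the hull, traced by parameters that are not good. Each point is within distance $K$ of at most 16 hulls. Hence at most $Cn/K^3$ mixed blocks are omitted.

In the hull of a chosen block, the curves lie in a strip of width $o(1)$ about the line in (C.2). The labels are constant on each side of this strip. A region whose label is not carried by curve $j$ has no boundary in the hull. It cannot contain the hull, since the block is mixed, so it misses the hull. Thus the block is straight.

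Blocks with $|S_B|\le1$ contribute at most $Cn/K$ to (C.1). If $|S_B|\ge2$, the direction of the strip is within $o(1)$ of that of a primitive vector $v$ with $|v|\le2K$. By properties 2 and 3, $t\in E_{j,v}$ for large $n$. By (C.2), each $x\in S_B$ equals $n\gamma_{nj}(t_x)+o(1)$ for some $t_x=t+O(1/n)$.

Let $x\ne x'$ be two such pixels with the same $(j,v)$, possibly in different blocks, and suppose that $|t_x-t_{x'}|\le|v|/(n\ell_j)$. By (C.2), the nonzero lattice vector $x'-x$ is within $o(1)$ of the segment $[-v,v]$. It must therefore equal $\pm v$. So in all cases
$$|t_x-t_{x'}|\ge(1-o(1))\,|v|/(n\ell_j).$$
Intervals of this length centered at the points $t_x$ do not overlap, and they lie within $O(1/n)$ of the compact set $E_{j,v}$. By continuity of $\phi_j$, these pixels contribute at most
$$\frac{n\ell_j}{|v|}\int_{E_{j,v}}\phi_j(\gamma_j(t))\,dt+o(n).$$
Summing over the finitely many pairs $(j,v)$ proves (C.1). □

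*Proof of (5.2).* It suffices to consider sequences $f_n\in U_{\eta_n}(f)$ with $\eta_n\to0$. Their curves have bounded length, so (2.2) holds.

Describe each block chosen in Lemma C.1 by its shape, $j(B)$, the two sets beside the strip and their labels. There are at most $K^C$ such descriptions, and we number them first. Describe every other mixed block by its shape and all its labels, at a cost of at most $CK^2$. Then $e_u\le CnK^{-1}\log K$.

Under the reshuffling prior, only the labels on the sets $S_B$ are random, and each has two possible values. Applying the two-point minimax rule at each of these pixels gives
$$b_u((1+\alpha)\sigma)\le\sum_B\sum_{x\in S_B}\big[r_{(1+\alpha)\sigma}(\Delta_{j(B)}(x/n))+o(1)\big].$$
By (C.1) and (3.1),
$$\limsup_{n\to\infty} nR(\hat f,f_n)\le(1+C\alpha)\sum_j\int_{\gamma_j}r_{(1+\alpha)\sigma}(\Delta_j)\,T+C\alpha .$$
Let $K\to\infty$ and use the continuity of $r_\sigma(c)$ in $(\sigma,c)$. □

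*Proof of (5.3).* Fix $\eta$ and a small $\zeta>0$. Consider a point $w=\gamma_j(t)$, $0<t<1$, with the two properties in the definition of regularity and with tangent parallel to a primitive vector $v$. Suppose that $t$ is a Lebesgue point of $\dot\gamma_j$ and of $\phi:=r(\Delta_j)T$. Almost every point with $T>0$ qualifies.

Use coordinates $(a,b)$ centered at $w$, with the first axis along the tangent. For all small $\rho<\eta/2$, the closed disc $O$ of radius $\rho$ about $w$ has the following properties.

1. It lies in the open square and meets only curve $j$, within the cone $|b|\le\zeta|a|$.
2. The two parts of $O$ outside the cone have the two different labels of curve $j$.
3. The integral of $|\dot\gamma_j(t')-\dot\gamma_j(t)|$ over $|t'-t|\le\rho/\ell_j$ is at most $\zeta\rho$.
4. The function $r(\Delta_j)$ varies by at most $\zeta$ on $O$, and $\int_{\gamma_j\cap O}\phi\le2\rho\phi(w)+C\zeta\rho$.

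For property 2, each part has a constant label because it meets no curve. The cone can be made arbitrarily thin in smaller discs, so the density condition forces both labels to occur.

Apply Vitali's covering theorem for Radon measures [Mattila (1995), Theorem 2.8] to arc length. It gives disjoint discs of this kind that cover almost all of the qualifying points. Each disc contains a length of at least $2\rho$, so $\sum\rho\le C$. By property 4, finitely many of the discs satisfy
$$\sum2\rho\,\phi(w)\ge\mathcal E(f)-C\zeta. \tag{C.3}$$

In each of these discs, take the rectangle $W=\{|a|\le(1-2\zeta)\rho,\ |b|\le2\zeta\rho\}$. Draw the line of direction $v$ through the design point nearest to $w$. For large $n$, it contains at least $2(1-2\zeta)\rho n/|v|-2$ design points in the interior of $W$. Call them free.

For any assignment of sides to the free points, there is a graph across $W$, with slope at most $\zeta$, that realizes the assignment. We take it so close to the line that no other design point changes side. Relabel $W$ by giving its parts above and below the graph the upper and lower labels in property 2. The long sides of $W$ lie outside the cone. Hence the new boundary in $W$ is contained in the graph and the two short sides.

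Put $d=(1-2\zeta)\rho/\ell_j$. The arc $\gamma_j([t-d,t+d])$ lies in $W$, and its ends are within $\zeta\rho$ of the midpoints of the short sides. Replace it by a path in $W$, with the same ends, that covers one short side, then the graph, then the other short side. The two end portions can be given length $O(\zeta\rho)$. Trace each of them in time $\zeta d$, and trace the graph with $a$ linear in the parameter. By property 3, the derivative changes by $O(\zeta\rho)$ in $L^1$. The total change over all discs is $O(\zeta)$, so the new surfaces belong to $U_\eta(f)$ when $\zeta$ is small.

Choose the sides of the free points independently, each from the least favorable prior of its two-point problem. The Bayes risk is then the sum of $r(\Delta_j)$ over the free points. By property 4 and (C.3), this is at least $n(\mathcal E(f)-C\zeta)-O(1)$. Let $n\to\infty$ and then $\zeta\to0$. □

*Proof of Corollary 5.1.* Any sequence in $\mathcal F$ has a subsequence along which the pieces converge uniformly and the functions $h$ converge in $C^1$. The limit $f$ is regular. Parametrize all the graphs by the abscissa of its constant speed parametrization. The subsequence then lies in neighborhoods $U_{\eta_n}(f)$ with $\eta_n\to0$.

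Where $h'=p/q$ in lowest terms with $q\ge1$, we have $T\sqrt{1+h'^2}=1/q\le1$. Hence $\mathcal E(f)\le\max_{0\le c\le2M}r(c)$, and (5.2) gives the upper bound.

For the lower bound, take the constant pieces $\pm c/2$ with a maximizing $c$. Sufficiently small smooth perturbations of $h=\lfloor n/2\rfloor/n$ stay in the class and produce every labeling of that row. Independent least favorable priors give Bayes risk $n\,r(c)$. □

### D. Proof of Theorem 6.1

Write $Ee^{\mathrm i\varepsilon}=\varrho e^{\mathrm i\mu}$. For $|w|\le1$ we have $|Ee^{\mathrm iw\varepsilon}-1|\le1/8$. In particular, $\varrho\ge7/8$, and we may take $|\mu|\le1/4$.

*Step 1: the error distribution.* Let $d(\hat P,P)$ be the supremum of $|\int\psi\,d(\hat P-P)|$ over 1-Lipschitz functions $\psi$ bounded by one. Take a power of two $k\in[8\sqrt n,16\sqrt n]$. Each cell lies in a $k$-square for one of the shifts in $\{0,k/2\}^2$. By (2.2), only $O(\sqrt n)$ cells contain more than one label. The mean absolute difference between residuals and errors therefore has expectation $O(n^{-1/2})$.

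The empirical law of the errors is also at expected distance $O(n^{-1/2})$ from $P$. To see this, truncate at $\pm\sqrt n$ and integrate the difference of the distribution functions, whose standard deviation is at most $1/n$.

Changing the data in one of the at most $n$ cells changes $d(\hat P,P)$ by $O(1/n)$. By the bounded differences inequality, $d(\hat P,P)\le n^{-1/4}$ except with probability $e^{-c\sqrt n}$. We work on this event.

*Step 2: the scalar rules.* Let $\mathcal V$ be the closure in $C[-1/2,1/2]$ of the functions $\vartheta\mapsto E\psi_i(\vartheta+\varepsilon)$. It is a linear space, and it contains $\vartheta\mapsto E\psi(\vartheta+\varepsilon)$ for every bounded continuous $\psi$. Since $Ee^{\mathrm iw\varepsilon}\ne0$ for $|w|\le1$, it contains $\cos w\vartheta$ and $\sin w\vartheta$ for these $w$. Differentiation at $w=0$ shows that it contains the polynomials. Hence $\mathcal V=C[-1/2,1/2]$.

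Call a pair *strict* if the integral in (6.1), taken under $P$, is positive for all $|\vartheta|\le1/2$. For $a,b\in[-1/2,1/2]$, put
$$r_K(a,b)=\min_{i\in I_K,\ i\text{ strict}}\ \max_{\vartheta\in\{a,b\}}E\psi_i(\vartheta+\varepsilon).$$
The functions $\delta_i$ approximate any rule with values in $[-1/2,1/2]$, in $L^2$ under the laws of both $a+\varepsilon$ and $b+\varepsilon$. By the preceding paragraph, the risk function of each can be approximated uniformly, and strictly from above, by some $E\psi_i(\vartheta+\varepsilon)$. Thus for large $K$ the function $r_K$ is continuous with values in $[0,1]$, and
$$r_K(a,b)\downarrow r_P(|a-b|)\qquad\text{as }K\to\infty. \tag{D.1}$$
By Step 1, for fixed $K$ and large $n$, all strict pairs in $I_K$ are accepted.

*Step 3: an oracle inequality.* For a model $m$ in a window $Q$, put $d_x=\theta_x+\mu-h_x$ and
$$V(m)=\sum_{x\notin S}d_x^2,\qquad\Psi(m)=\sum_{x\in S}E\psi_x(z_x),\qquad W(m)=\sum_{x\in S}(\delta_x(z_x)-\theta_x)^2 .$$
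Add $80\sum_{x\in Q}\cos(\varepsilon_x-\mu)$, which does not depend on $m$, to the first two terms of (6.2). Call the result $X(m)$.

For $x\notin S$, the variable $\cos(\varepsilon_x-\mu)-\cos(z_x-h_x)$ is bounded by $|d_x|$ and has mean $\varrho(1-\cos d_x)$. Since $|d_x|\le7/4$, this mean lies in $[d_x^2/4,d_x^2/2]$.

We use Hoeffding's inequality and a union bound over all models, accepted or not, in all windows and for all shifts. The following bounds then hold except with probability $n^Ce^{-t_n}$. The sum of the variables above deviates from its mean by at most
$$\sqrt{2V(m)(\kappa(m)+t_n)}\le V(m)/8+4(\kappa(m)+t_n).$$
The sums $W(m)$ and $\sum_{x\in S}[\psi_x(z_x)+80\cos(\varepsilon_x-\mu)]$ deviate from their means by at most
$$CK^{1/8}\sqrt{|S|(\kappa(m)+t_n)}\le Cp(m).$$

Also $E\cos(\varepsilon_x-\mu)=\varrho$ and $|\hat\varrho-\varrho|\le2n^{-1/4}$. If the pairs of $m$ are accepted, Step 1 gives $EW(m)\le\Psi(m)+3K^{1/8}n^{-1/4}|S|$. Since $K\le\log n$, both corrections are at most $p(m)$ for large $n$. So there is an absolute constant $C_1$ such that every model with accepted pairs satisfies
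$$10V+\Psi-C_1p\le X\le50V+\Psi+C_1p,\qquad W\le\Psi+C_1p .$$
Take $C_0=2C_1+1$. For the selected model $\hat m$ and any model $m$ with accepted pairs, we obtain
$$(10V+W+p+q)(\hat m)\le(\Psi+50V+Cp+q)(m). \tag{D.2}$$

In an unmixed window, take $K=2$ and a rounded Taylor plane for $\theta+\mu$. The right side of (D.2) is then $O(\log^3n)$, so $q(\hat m)=0$ and the fit is the least squares plane. Step 4 of Appendix A uses only second moments. It therefore proves the pointwise assertion.

*Step 4: the local upper bound.* Let $f_n\in U_{\eta_n}(f)$ with $\eta_n\to0$, and fix a large $K$. Use the quadtree of Appendix A. On unmixed leaves, and on both sides of the strips of Lemma C.1, use rounded Taylor planes for $\theta+\mu$. Their values lie in $[-1,1]$. On the remaining mixed blocks, use the zero plane. In each strip, use a strict pair that attains $r_K(g_{i_j},g_{i_j'})$ at one pixel of the block.

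From now on, all quantities are summed over the windows. For this model,
$$V\le Cn/K+o(n),\qquad\kappa\le CnK^{-1}\log K+o(n).$$
Inequality (C.1) with $\phi_j=1$ gives $|S|\le Cn$, and with $\phi_j=r_K(g_{i_j},g_{i_j'})$ it bounds $\Psi$. By (D.2),
$$(10V+W+p)(\hat m)\le n\sum_j\int_{\gamma_j}r_K(g_{i_j},g_{i_j'})\,T+CnK^{-1/4}+o(n). \tag{D.3}$$

For the selected models, the definition of $\hat\mu$ and the Cauchy–Schwarz inequality give
$$n^2(\hat\mu-\mu)^2\le3V+3n^{-2}|S|^2+3n^{-2}\Big(\sum_x\varepsilon_x\Big)^2 .$$
In a window with a single plane, $h-\mu$ is affine. The least squares plane there has squared error at most $\sum_{x\in Q}d_x^2+\|\Pi_Q\varepsilon\|^2$, where $\Pi_Q$ projects onto the affine functions on $Q$. The total squared error for one shift is therefore at most
$$W+8V+6n^{-2}|S|^2+6n^{-2}\Big(\sum_x\varepsilon_x\Big)^2+\sum_Q\|\Pi_Q\varepsilon\|^2 .$$
The first two terms are bounded by (D.3). The third is $o(n)$, because $|S|\le(\log n)^{1/4}p(\hat m)$ and $p(\hat m)=O(n)$. The last two have expectation $O(n^{2/3})$. The exceptional events are negligible after truncation. Average over the shifts, let $n\to\infty$, and then let $K\to\infty$ using (D.1). This proves (5.2).

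*Step 5: the lower bounds.* If $P$ has a density, its translates are continuous in total variation, so $r_P$ is continuous. By the minimax theorem for finite parameter sets, each two-point problem has a least favorable prior. The proofs of (5.3) and Corollary 5.1 used only these two facts, the independence of the errors and (5.2). They therefore apply unchanged. □
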